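# Site patterns can identify phylogenetic networks with exponentially many reticulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classes of phylogenetic networks known to be identifiable under Markov models of DNA sequence evolution have fewer reticulations than leaves. Recurrent gene flow produces many more. We study networks built by a sequence of $m$ speciations and horizontal transfers, under the Jukes–Cantor, Kimura 2-parameter and Kimura 3-parameter constraints. Suppose that the events fall into rounds in which every existing lineage acts as a donor, and that the contacts between lineages form no cycle of length at most four within $C\log^3 m$ consecutive rounds. We show that a generic site pattern distribution then determines the network, up to the root and the resolution of stacked reticulations, among all binary networks with no more reticulations. We also show that the largest number of reticulations in an $n$-leaf orchard network that is identifiable in this sense is $2^{\Theta(n)}$. The proofs need no computed invariants. They rest on a criterion that deduces identifiability from the dimensions of a few network varieties.

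**Keywords** phylogenetic networks · identifiability · orchard networks · gene flow · Markov processes

## 1 Introduction

Phylogenetic networks describe histories in which lineages exchange genetic material as well as split. A network-based Markov model assigns to each network a family of site pattern distributions. The network can be inferred consistently only if it is identifiable from such a distribution.

Under the Jukes–Cantor (JC), Kimura 2-parameter (K2P) and Kimura 3-parameter (K3P) constraints, identifiability was first established for networks with one cycle of length at least four (Gross and Long 2018; Hollering and Sullivant 2021). The following result extends it to level-1 networks. Here $r(N)$ is the number of reticulations of $N$, and $\mathcal V_N$ is the Zariski closure of its model.

**Theorem 1** (Gross et al. 2021). *Under the JC, K2P or K3P constraints, let $N$ and $N'$ be different triangle-free level-1 semi-directed networks on the same leaves. If $r(N')\le r(N)$, then $\mathcal V_N\not\subseteq\mathcal V_{N'}$.*

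Gross et al. asked whether such results hold at higher levels. They foresaw two obstacles: finding invariants, and controlling the combinatorics of small subnetworks. They also noticed that an additional reticulation need not increase the dimension of a model.

Level-1 networks are now well understood. Their dimensions are known (Gross et al. 2024; Casanellas et al. 2026), and identifiability has been extended to non-generic parameters (Brits et al. 2026) and to equivariant models (Casanellas et al. 2026). Englander et al. (2025) treat triangle-free, strongly tree-child level-2 networks under JC. Classes of tree-child networks of arbitrary level are identifiable under a recombination–mutation model (Francis and Moulton 2018) and from gene tree data (Allman et al. 2025).

In all of these classes, a network on $n$ leaves has fewer than $n$ reticulations. Lineages that exchange material over a long period quickly pass this bound. An early transfer is then separated from the leaves by many later ones, and it is not clear that any recognizable trace of it survives. We therefore ask how many reticulations the sequences of $n$ taxa can identify.

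We describe a network by a *history*, which is a sequence of events $y\to x$ with *donor* $y$ and *recipient* $x$. An event is a speciation if $x$ is a new lineage, and a horizontal transfer otherwise. The networks that arise are the orchard networks (Erdős et al. 2019; Janssen and Murakami 2021; van Iersel et al. 2022). The *contact graph* of a set of events is the undirected multigraph with one edge $xy$ for each event $y\to x$.

Two features of a network are never identifiable: the position of the root, and the order in which the edges entering a stack of reticulations merge (Sullivant 2025). We call networks *equivalent* if they differ only in these features. Following the form of Theorem 1, we call $N$ *parsimoniously identifiable* if every binary network $N'$ with $r(N')\le r(N)$ and $\mathcal V_N\subseteq \mathcal V_{N'}$ is equivalent to $N$. Nothing else is assumed about $N'$.

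All results below hold under each of the JC, K2P and K3P constraints. Logarithms are to base two, and $C$ and $c$ are positive absolute constants.

**Theorem 2.** *Suppose that a history with $m\ge2$ events can be cut into consecutive non-empty blocks, called rounds, such that*

*(a) each lineage is a donor in every round after the one in which it first appears, except possibly the last round; and*

*(b) the contact graph of any $C\log^3m$ or fewer consecutive rounds has no cycle of length two, three or four.*

*Then the network of the history is parsimoniously identifiable.*

With a single round, (a) is vacuous. Theorem 2 then covers every history whose contact graph has girth at least five, which already allows order $n^{3/2}$ reticulations. With many rounds, the same pair of lineages may exchange material again and again, in both directions. For large $n$, every $n$-leaf tree can be continued to a history satisfying (a) and (b) with $2^{cn^{1/9}}$ events, with at least $n/4$ choices of recipient at each transfer (Example 1). Theorem 2 does not contain Theorem 1, since it excludes the four-leaf 4-cycle network, for instance.

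Our second result gives the order of growth of the answer to the question above, for orchard networks.

**Theorem 3.** *(i) Suppose that all $m\geq 2$ events of a history have the same donor, and that any $C\log m$ or fewer consecutive events have distinct recipients. Then its network is parsimoniously identifiable.*

*(ii) No orchard network with $n$ leaves and at least $4^{n-1}$ reticulations is parsimoniously identifiable.*

*Consequently, for large $n$, the maximum number of reticulations in a parsimoniously identifiable $n$-leaf orchard network lies between $2^{cn}$ and $4^{n-1}$.*

To interpret these statements, let $p$ be the site pattern distribution of a network from Theorem 2 or 3(i), with generic numerical parameters. Then no network with fewer reticulations produces $p$, and every network with the same number that does so is equivalent to the true one.

The proofs have an algebraic and a combinatorial part. After the preliminaries in Section 2, we show in Section 3 that an orchard network is parsimoniously identifiable whenever certain subnetworks have the expected dimension. This parallels the passage from nondefectivity to identifiability for secant varieties (Casarotti and Mella 2023), although the argument is different. The induction is by cherry picking, as in the reconstruction of orchard networks from ancestral profiles (Erdős et al. 2019; Bai et al. 2021). In Section 4 we bound dimensions from below using shortest Steiner trees. This combines the tropical method of Draisma (2008) with cumulants, which were applied to tree models by Zwiernik and Smith (2012). Section 5 proves Theorems 2 and 3.

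## 2 Preliminaries

### 2.1 Graph theory terminology

A *network* on a set $X$ of $n\ge2$ leaves is an acyclic digraph, possibly with parallel edges, whose vertices are of four kinds:

- one root, of in-degree zero and out-degree two;
- the leaves $X$, of in-degree one and out-degree zero;
- tree vertices, of in-degree one and out-degree two;
- reticulations, of in-degree two and out-degree one.

A vertex of out-degree two is *branching*. A network $N$ has $b(N)=n+r(N)-1$ branching vertices. Every vertex counts as its own descendant. An *up-down path* is the union of two directed paths that share only their first vertex.

A *stack* is a maximal connected set of reticulations. To *reduce* a network, contract each stack to one vertex, undirect all edges that do not enter a stack, and suppress the root. Two networks are *equivalent* if their reductions are isomorphic by a map fixing $X$. When no two reticulations are adjacent and no parallel edges arise, the reduction is the usual semi-directed network.

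Let $y$ be a leaf of a network and let $x\ne y$. To apply the *event* $y\to x$, subdivide the edge into $y$ with a new vertex $v$, and then proceed as follows.

- If $x$ is not yet a leaf, add the leaf $x$ and the edge $vx$. This is a *speciation*.
- Otherwise, subdivide the edge into $x$ with a new vertex and add an edge from $v$ to it. This is a *transfer*.

A *history* is a sequence of events $y_t\to x_t$, $1\le t\le m$. Its first event creates the two-leaf tree $N_1$ with root $v_1$. Event $t$ turns $N_{t-1}$ into $N_t$ and creates the branching vertex $v_t$. The *network of the history* is $N_m$, and networks of this form are *orchard*. The *lineage* $y$ is the directed path into which the original edge into $y$ is successively subdivided.

If the parent of a leaf $y$ is a tree vertex, $N-y$ denotes the network obtained by deleting $y$ and suppressing its parent.

### 2.2 Markov models as algebraic varieties

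We use the model of Gross et al. (2021). The root distribution is uniform, and each edge has a transition matrix satisfying the JC, K2P or K3P constraints. Independently at each reticulation, a site is inherited along the incoming edge $e$ with probability $\delta_e$. The site then evolves on the resulting spanning tree.

Let $G=\mathbb Z_2\times\mathbb Z_2$ and $G^*=G\setminus\{0\}$. Let $W$ be the space of functions $G^*\to\mathbb C$ that are constant (JC), agree on two fixed elements (K2P), or are arbitrary (K3P). Put $d=\dim W$. The space $W$ is closed under products, and its nowhere-zero elements form a group $W^\times$. By convention, every element of $W$ takes the value $1$ at $0$.

A *flow* assigns a value $f(e)\in G$ to each edge so that

- the values at every non-leaf vertex sum to zero, and
- at every vertex, at most one incoming edge has a nonzero value.

The support of a flow is a forest whose vertices of degree one lie in $X$. Its *pattern* $\omega\in G^X$ lists its values on the edges into the leaves.

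Let $w_e\in W$ be the vector of Fourier parameters of $e$, multiplied by $\delta_e$ if $e$ enters a reticulation. The Fourier coordinates of the site pattern distribution are

$$q_\omega=\sum_{f\text{ with pattern }\omega} w^f,\qquad w^f=\prod_e w_e(f(e)). \tag{1}$$

Indeed, if $\omega$ sums to zero, each spanning tree carries exactly one flow with pattern $\omega$ and contributes the corresponding monomial (Evans and Speed 1993; Sturmfels and Sullivant 2005). The probability that the spanning tree contains the support of $f$ is the product of the $\delta_e$ in that support. If $\omega$ does not sum to zero, both sides vanish.

Write $\psi_N$ for the map $w\mapsto q$. The *network variety* $\mathcal V_N$ is the Zariski closure of its image, and it is irreducible. Formula (1) also defines a variety for any acyclic digraph with one source and out-degrees at most two whose sinks are leaves.

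**Lemma 1.** *The variety of such a digraph with $b\ge1$ branching vertices has dimension at most $d(2b-1)$. Equivalent networks have the same variety.*

*Proof.* At a vertex with one outgoing edge, the weight of that edge can be moved onto each incoming edge without changing (1). Working upwards, we may give weight $1$ to all edges except the $2b$ that leave branching vertices. No flow enters the first branching vertex reached from the source, so only the product of its two outgoing weights matters. This proves the bound. After this normalization, the flows and their weights can be read from the reduction, which proves the second statement. ∎

We call $N$ *nondefective* if $\dim\mathcal V_N=d(2b(N)-1)$.

### 2.3 Generic identifiability

The weights that come from stochastic parameters are Zariski dense. So if $\mathcal V_N\not\subseteq\mathcal V_{N'}$, the stochastic parameters of $N$ that map into the model of $N'$ form a set of measure zero. Only finitely many networks on $X$ have at most $r(N)$ reticulations, and we obtain the following.

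**Proposition 1.** *Let $N$ be parsimoniously identifiable. For all stochastic parameters outside a set of Lebesgue measure zero, every network with at most $r(N)$ reticulations whose model contains the resulting distribution is equivalent to $N$.*

In particular, up to equivalence, the network parameter is generically identifiable in any class of such networks with fixed $n$ and $r$. The bound on $r(N')$ cannot be dropped, because adding a transfer to $N$ gives a variety containing $\mathcal V_N$.

A *general* point is one in a suitable dense Zariski-open set.

## 3 Distinguishability from dimension

In this section $N$ is obtained from a network $N^-$ by an event $y\to x$, and $Z=X\setminus\{x,y\}$. We write $q(g,h)$ for the block of coordinates whose pattern is $g$ at $y$ and $h$ at $x$. It is a vector indexed by $G^Z$. Let $\pi$ be the projection onto the blocks with $g=0$, and let $\Pi$ be the projection onto the blocks with $g=0$ or $h=0$. The closure of $\pi(\mathcal V_N)$ is $\mathcal V_{N-y}$.

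We use a deformation that is available in any network in which the parent $v$ of $y$ is a tree vertex. Let $e_0=vy$, let $e_1$ be the edge into $v$, and let $e_2$ be the remaining edge at $v$. For $a,s\in W^\times$, define $w^{a,s}$ by multiplying the weights of $e_0,e_1,e_2$ by $a/s$, $s$, $1/s$ respectively. The weight of a flow with $f(e_0)=g$ and $f(e_2)=h$ is multiplied by

$$\frac{a(g)\,s(g+h)}{s(g)\,s(h)}. \tag{2}$$

This factor is $1$ when $g=0$, so the deformation does not change $\pi(q)$.

In $N$, the edge $e_2$ leads to $x$. Let $\alpha=w_{e_0}$, and write the weight of the path from $v$ to $x$ as $\mu\alpha$. Let $q^-$ be the part of (1) contributed by flows that vanish on $e_2$. A flow with value $h\neq0$ on $e_2$ corresponds, by moving $h$ from $x$ to $y$, to a flow with value zero at $x$. Hence $q(g,0)=q^-(g,0)$, and for $h\ne0$,

$$q(g,h)=q^-(g,h)+\phi_{g,h}\,q(g+h,0),\qquad \phi_{g,h}=\mu(h)\frac{\alpha(g)\alpha(h)}{\alpha(g+h)}. \tag{3}$$

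For a transfer, $q^-$ is a point of $\mathcal V_{N^-}$. For a speciation, the blocks of $q^-$ with $h\ne0$ vanish, and the other blocks form a point of $\mathcal V_{N^-}$. The weights of $N^-$, $\alpha$ and $\mu$ can be prescribed independently in $W^\times$, so (3) has the following consequence.

**Observation 1.** *The variety $\mathcal V_N$ depends only on $\mathcal V_{N^-}$ and the event.*

For fixed $w$, let $\mathcal O$ be the closure of $\{\psi_N(w^{a,s})\}$ and let $\mathcal S$ be the closure of $\{\psi_N(w^{1,s})\}$. Passing from $w$ to $w^{1,s}$ replaces $\alpha$ by $\alpha/s$ and fixes $q^-$ and $\mu$. Thus $\Pi$ is constant on $\mathcal S$.

**Lemma 2.** *Suppose that $n\ge4$ and $N-y$ is nondefective. Then $N$ is nondefective. For general $w$ and $q=\psi_N(w)$, the fibres of $\pi$ and $\Pi$ on $\mathcal V_N$ each have exactly one irreducible component through $q$, namely $\mathcal O$ and $\mathcal S$ respectively.*

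*Proof.* For general $w$, all blocks $q(g,0)$ are nonzero. The deformation multiplies $q(g,0)$ by $a(g)$, so the deformed point determines $a$. Since $\phi_{h,h}=\mu(h)\alpha(h)^2$, its block $(h,h)$ then determines $s(h)^2$. Hence $\dim\mathcal O=2d$ and $\dim\mathcal S=d$. It follows that

$$\dim\mathcal V_N\ge\dim\mathcal V_{N-y}+2d=d(2b(N)-1).$$

By Lemma 1 equality holds, and the general fibre of $\pi$ has dimension $2d$.

Varying $a$ shows that $\dim\Pi(\mathcal V_N)\ge\dim\pi(\mathcal V_N)+d$. So the general fibre of $\Pi$ has dimension at most $d$, and it contains $\mathcal S$. By generic smoothness, both fibres are smooth at $q$. Each therefore has a single component through $q$, and comparing dimensions identifies it. ∎

We next show that any competing network ends with the same event.

**Lemma 3.** *Under the assumptions of Lemma 2, let $N'$ be a network on $X$ with $r(N')\le r(N)$ and $\mathcal V_N\subseteq\mathcal V_{N'}$. Then $\mathcal V_N=\mathcal V_{N'}$, and $N'$ is equivalent to a network obtained from some network $N''$ by the event $y\to x$.*

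*Proof.* Put $b=b(N)$. By Lemmas 1 and 2, the two networks have the same variety $\mathcal V$, and $b(N')=b$. By Lemma 1,

> $(*)$ a digraph whose variety contains $\mathcal V$ has at least $b$ branching vertices, and one whose variety contains $\pi(\mathcal V)$ has at least $b-1$.

*Step 1: no branching vertex of $N'$ has $x$ as its only descendant leaf.* Otherwise take a lowest such vertex. It has two paths to $x$, and their interior vertices are reticulations. A flow leaves it along at most one of these paths and can be switched to the other. We may therefore delete the first edge of one path, and adjust the first edge of the other so that its path weight becomes the sum of the two. This contradicts $(*)$.

Let $X^+$ be the set of vertices whose only descendant leaf is $x$. By Step 1, it consists of $x$ and the stack directly above $x$, if there is one.

*Step 2: we may assume that the parent $v'$ of $y$ is a tree vertex.* If $v'$ is a reticulation, delete all vertices whose only descendant leaf is $y$. What remains parametrizes $\pi(\mathcal V)$ and has $n-1$ leaves and at most $r(N)-1$ reticulations. It thus has at most $b-2$ branching vertices, contradicting $(*)$. If $v'$ is the root, its other child is a tree vertex. Moving the root onto an outgoing edge of that child gives an equivalent network of the required form.

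From now on, $e_0,e_1,e_2$ denote the edges at $v'$.

*Step 3: no up-down path between two leaves of $Z$ passes through $v'$.* A general $q\in\mathcal V$ can be written as $\psi_N(w)=\psi_{N'}(w')$ with both $w$ and $w'$ general. The deformations of $w'$ give an irreducible family through $q$ in a fibre of $\pi$. By Lemma 2, this family lies in $\mathcal O$. For $g\in G^*$, its block $(g,0)$ therefore stays on the line spanned by $q(g,0)$.

Take $a=1$ and let $s$ be a scalar. By (2), this block equals $F_0+s^{-1}F_1+s^{-2}F_2$, where $F_0$ collects the flows of $N'$ vanishing on $e_2$ and $F_2$ collects those vanishing on $e_1$. Hence $F_0$ and $F_2$ are linearly dependent for general $w'$, and so for all $w'$.

Suppose an up-down path joins $z_1,z_2\in Z$ through $v'$. Give its edges and $e_0$ weight $1$, and give all other edges weight $0$. Then $F_0$ and $F_2$ are distinct standard basis vectors, one for the pattern with $g$ at $z_1$ alone and one for the pattern with $g$ at $z_2$ alone. This is a contradiction.

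*Step 4: locating $v'$.* If no leaf of $Z$ descends from $v'$, then $e_2$ enters $X^+$. After rearranging the stack, $e_2$ ends at $x$ or at the parent of $x$, and we are done.

Otherwise, let $o$ be the lowest vertex lying on every directed path from the root to $Z$. Since $|Z|\ge2$, Menger's theorem gives directed paths $P_1,P_2$ from $o$ to distinct leaves of $Z$ that meet only at $o$.

We claim that every edge $e$ on a directed path from $o$ to $Z$ lies on an up-down path between two leaves of $Z$. If $e$ is not in $P_1\cup P_2$, extend it to a directed path $Q$ that starts on $P_1\cup P_2$, ends on $P_1\cup P_2$ or in $Z$, and has no interior vertex on $P_1\cup P_2$. Say $Q$ starts on $P_1$. If $Q$ ends on $P_1$ or at a new leaf, reroute $P_1$ along $Q$. If $Q$ ends on $P_2$, take $Q$, the part of $P_1$ below its start, and the part of $P_2$ below its end. This proves the claim. By Step 3, $v'$ is therefore a proper ancestor of $o$.

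Let $U$ be the set of vertices that are neither descendants of $o$ nor in $X^+$. It contains the root, $v'$ and $y$. No edge enters $U$. By the choice of $o$, every edge leaving $U$ is either the single edge into $o$ or an edge into $X^+$. A flow is nonzero on at most one edge into $X^+$. So a flow that vanishes at $y$ meets $U$ either trivially or in one path from $o$ to $X^+$.

Contract the stack above $x$. To parametrize $\pi(\mathcal V)$, we may now replace $U$ by a single root with one edge to $o$ and one to $X^+$, the product of whose weights is the sum of the weights of all these paths. If no edge goes from $U$ to $X^+$, we may delete $U$ altogether. By $(*)$, such an edge exists, and the root and $v'$ are the only branching vertices in $U$.

The tail of that edge is branching, since it is not in $X^+$. It is not $v'$, so it is the root. The other child of the root can have no second parent, so it is a tree vertex and equals $v'$. Moving the root onto $e_2$ gives an equivalent network in which $v'$ has one edge to $y$ and one into $X^+$. This is the case already settled. ∎

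The last step is to undo the event in both networks.

**Lemma 4.** *In Lemma 3, the event $y\to x$ is a transfer for $N''$ if and only if it is a transfer for $N^-$. Moreover, $\mathcal V_{N^-}\subseteq\mathcal V_{N''}$.*

*Proof.* We may assume that $N'$ itself is obtained from $N''$ by the event. Write a general point as $q=\psi_N(w)=\psi_{N'}(w')$, and use primes for the quantities in (3) that belong to $N'$. The variety $\mathcal S'$ is irreducible, has dimension $d$, and passes through $q$ in a fibre of $\Pi$. By Lemma 2, $\mathcal S'=\mathcal S$.

For $g,h\in G^*$, equation (3) gives
$$q'^-(g,h)=q^-(g,h)+\epsilon_{g,h}\,q(g+h,0)$$
for some scalars $\epsilon_{g,h}$. Let $Y\subseteq\mathbb C^9$ be the closure of the set of vectors $(\phi_{g,h})_{g,h\in G^*}$ as $\alpha$ varies with $\mu$ fixed. Define $Y'$ likewise. The blocks $q(g+h,0)$ are nonzero, so $\mathcal S=\mathcal S'$ means that $Y=Y'+\epsilon$.

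Write $G^*=\{g,\bar g,h\}$. On $Y$ we have

$$\phi_{g,h}\,\phi_{\bar g,h}=\mu(h)\,\phi_{h,h}.$$

The pairs $(\phi_{g,h},\phi_{\bar g,h})$ are dense in a linear space $\Lambda$. This space is the diagonal of $\mathbb C^2$ if the constraints force $\alpha(g)=\alpha(\bar g)$, and is all of $\mathbb C^2$ otherwise. The same holds for $Y'$, with $\mu'$ in place of $\mu$ and the same $\Lambda$. Therefore $(\epsilon_{g,h},\epsilon_{\bar g,h})\in\Lambda$, and

$$\frac{(\xi+\epsilon_{g,h})(\zeta+\epsilon_{\bar g,h})}{\mu(h)}=\frac{\xi\zeta}{\mu'(h)}+\epsilon_{h,h}\qquad\text{for all }(\xi,\zeta)\in\Lambda.$$

The quadratic terms give $\mu(h)=\mu'(h)$. The linear terms give $\epsilon_{g,h}=\epsilon_{\bar g,h}=0$, where in the diagonal case we use that these two numbers are equal. The constant terms give $\epsilon_{h,h}=0$.

Thus $q^-$ and $q'^-$ agree on the blocks with $g,h\ne0$. Since $\mu=\mu'$, equation (3) shows that they agree on the remaining blocks too. For general weights, the blocks of $q^-$ with $h\ne0$ all vanish exactly when the event is a speciation. So the two events have the same type. Finally, the points $q^-$ obtained from general $w$ are dense in $\mathcal V_{N^-}$, and each lies in $\mathcal V_{N''}$. ∎

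**Theorem 4.** *Suppose that, for every transfer $t$ of a history, $N_t$ has at least four leaves and $N_t-y_t$ is nondefective. Then the network of the history is nondefective and parsimoniously identifiable.*

*Proof.* We prove both properties for $N_t$ by induction on $t$. If $N_t$ has at most three leaves, it is a tree. It is then nondefective, and it is the only tree on its leaves up to equivalence.

Otherwise $N_t-y_t$ is nondefective. For a transfer this is assumed. For a speciation it follows by induction, because $N_t-y_t$ is $N_{t-1}$ with one leaf renamed. By Lemma 2, $N_t$ is nondefective.

Let $r(N')\le r(N_t)$ and $\mathcal V_{N_t}\subseteq\mathcal V_{N'}$. Lemmas 3 and 4 give a network $N''$ with $r(N'')\le r(N_{t-1})$ and $\mathcal V_{N_{t-1}}\subseteq\mathcal V_{N''}$. By induction, $N''$ is equivalent to $N_{t-1}$. Applying event $t$ changes their reductions in the same way, so $N'$ is equivalent to $N_t$. ∎

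## 4 Combinatorial bounds on the dimension

In this section $M$ is a network, possibly with subdivided edges. Subdivision does not change the variety.

### 4.1 Cumulants and Steiner trees

Give each edge of $M$ a positive *length*. These lengths are auxiliary and unrelated to branch lengths. Call a nonzero flow *exposed* if its support is the unique shortest tree, in the underlying undirected graph, that contains the leaves at which the flow is nonzero.

**Lemma 5.** *The dimension of $\mathcal V_M$ is at least the transcendence degree of the field generated by the monomials $w^f$ of the exposed flows.*

*Proof.* Let $f$ be exposed, with support $\tau$ and pattern $\omega$, and let $S$ be the support of $\omega$. For $B\subseteq S$, let $\omega|B$ agree with $\omega$ on $B$ and vanish elsewhere. Consider the cumulant

$$\kappa_\omega=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}q_{\omega|B},$$

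where $\mathcal P$ runs over the partitions of $S$. We use the standard fact that mixed cumulants of independent families vanish. That is, $\kappa_\omega=0$ if $S$ splits into non-empty parts $S_1,S_2$ with $q_{\omega|B}=q_{\omega|B\cap S_1}\,q_{\omega|B\cap S_2}$ for all $B$.

Regard $\kappa_\omega$ as a polynomial in $w$, and grade each variable by the length of its edge. Suppose that the edges occurring in some monomial do not connect $S$. Setting the weights of all other edges to zero makes (1) factor over connected components, so $\kappa_\omega$ becomes zero. That monomial therefore has coefficient zero.

It follows that every monomial of $\kappa_\omega$ has length at least that of $\tau$. Equality requires it to use each edge of $\tau$ once and no other edge. In a term $\prod_B q_{\omega|B}$, such a monomial comes from flows whose supports partition the edges of $\tau$. All degrees are at most three, and a flow uses at least two edges at each non-leaf vertex it meets. These supports are therefore vertex-disjoint. As $\tau$ is connected, the partition has only one block.

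Hence the initial form of $\kappa_\omega$ is $w^f$. The cumulants are polynomials in $q$, and polynomials with algebraically independent initial forms are algebraically independent. ∎

We call a rational function of $w$ *known* if it is algebraic over the field in Lemma 5.

### 4.2 Tracks and links

At each branching vertex $u$, designate one outgoing edge as the *link* of $u$. The other edges form vertex-disjoint trees, called *tracks*, each directed towards one leaf. Every vertex has a *track path* to a leaf, and this leaf is its *label*. We regard a link as an edge between the labels of its two ends.

Let $\lambda_u$ be the product of the weights on the track path of $u$. Let $\gamma_u$ be the product of the weights on the link of $u$ and on the track path of its head. These are obtained by a triangular change of variables from the weights of the edges leaving branching vertices, so their coordinates are algebraically independent. By Lemma 5, $M$ is nondefective if $\gamma_u\lambda_u$ is known at the root and both $\gamma_u$ and $\lambda_u$ are known at every other branching vertex.

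A *height function* $H$ is zero on the leaves and strictly decreasing along edges. Given $m\ge2$, put

$$k=\lceil100\log m\rceil,\qquad D=4k(k+1),\qquad J=k(D+4).$$

**Lemma 6.** *Suppose that $M$ has at most $m$ branching vertices, and that it has links and a height function with the following properties.*

1. *If $u$ is branching and $H(u)>D+2$, then the track path of $u$ contains $D$ further branching vertices of height at least $H(u)-D-2$.*
2. *For each branching vertex $u$ other than the root, there is a branching vertex $u^+\neq u$ with $H(u^+)\le H(u)+2$ and a directed path from $u^+$ to $u$ with no branching vertex in its interior.*
3. *The links of the vertices with heights in any interval of length $4J$ form a graph on the labels with no loops, parallel edges or triangles.*

*Then $M$ is nondefective.*

The same two labels may be linked many times. To isolate one such link, we attach to it an *address*: a set of leaves that can be connected cheaply only near that link.

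*Proof.* Mark each branching vertex independently with probability $1/(2k+2)$. Give each edge $uu'$ the length $k(H(u)-H(u'))$. If it is the link of $u$, add $K-(k+1)H(u)$, and add a further $J$ if $u$ is unmarked. Here $K$ is so large that all lengths are positive and a tree with more links is always longer.

For a set $F$ of at most $k$ branching vertices with highest member $u^*$, define

$$E(F)=(k-|F|)H(u^*)+\sum_{u\in F}\bigl(H(u^*)-H(u)\bigr)+J\cdot\#\{\text{unmarked vertices in }F\}.$$

Let $\tau(F)$ be the union of the links of $F$ and the track paths of their ends.

*A lower bound for trees.* Each track contains one leaf, so a tree containing a set $S$ of leaves has at least $|S|-1$ links. Suppose it has exactly this many, namely the links of $F$. These links form a spanning tree on the labels $S$, and the tree contains $\tau(F)$.

Assign to $u^*$ both labels of its link. Assign to every other $u\in F$ the label of its link that is farther from the link of $u^*$ in the spanning tree. Each label is assigned once. For each assignment there is a directed path from $u$ to the assigned leaf, and its height differences contribute $kH(u)$ to the length. These paths are edge-disjoint. So the length of the tree is at least

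$$kH(u^*)+\sum_{u\in F}\bigl(kH(u)+K-(k+1)H(u)\bigr)+J\cdot\#\{\text{unmarked}\}=|F|K+E(F). \tag{4}$$

*The test sets.* For a branching vertex $u$, put $I_u=[H(u)-D-2,\,H(u)+2]$. Call $u$ *high* if $H(u)>D+2$, and *low* otherwise.

For each high $u$, fix in advance $D$ vertices as in property 1. The number of marked vertices among them has mean $2k$. By the Chernoff bound, it is less than $k$ with probability at most $e^{-k/4}$. When it is at least $k$, let $A$ consist of the first $k-1$ marked vertices and let $A'$ consist of the first $k-2$. For low $u$, put $A=A'=\emptyset$. The *test sets* of $u$ are

$$A\cup\{u\},\qquad A\cup\{u^+\},\qquad A'\cup\{u,u^+\}.$$

For the root we use only the first.

Let $F$ be a test set of $u$. Its heights lie in $I_u$, and each of its links has an end with the label of $u$. By property 3, these links form a star on a set $S$ of $|F|+1$ labels. Hence $\tau(F)$ is a tree with leaf set $S$, directed away from its highest vertex, and its length equals the bound (4). At most two members of $F$ are unmarked, so
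$$E(F)\le k(D+4)+2J=3J.$$

*Excluding competitors.* Consider a tree containing $S$ that is no longer than $\tau(F)$. Its links are those of a set $F'$ with $|F'|=|F|$ and $E(F')\le3J$. So $F'$ has at most three unmarked members. If $z$ is its highest member, its heights lie in $I'=[H(z)-3J,\,H(z)]$.

Suppose that $I'$ meets $I_u$. Then property 3 applies to $F\cup F'$. Any further link within $S$ would create a loop, a parallel edge or a triangle with the star. Hence $F'=F$, and the tree is $\tau(F)$. This case always occurs when $u$ is low: then $|F|\le2$ forces $H(z)\le3J$, so both intervals contain $0$.

Now fix a high $u$, one of its three test sets, and a vertex $z$ for which $I'$ is disjoint from $I_u$. Condition on the marks at heights in $I_u$. This fixes $S$ and leaves the marks at heights in $I'$ independent. By property 3 and Cayley's formula, the links at those heights contain at most $(k+1)^{k-1}$ spanning trees on $S$. The probability that one of them has at most three unmarked members is at most

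$$(k+1)^{k-1}\binom k3(2k+2)^{-(k-3)}\le8(k+1)^52^{-k}.$$

The total failure probability is thus at most $me^{-k/4}+24m^2(k+1)^52^{-k}<1$. Fix a marking for which nothing fails. For every test set $F$, every flow with support $\tau(F)$ is then exposed.

*Recovering the weights.* Such a flow has one value $g^*\in G^*$ on both edges leaving the highest vertex $u^*$ of $F$. At every other $u\in F$, it has distinct nonzero values $g_u$ on the link and $h_u$ on the outgoing track edge. These values can be chosen from the top down, subject only to $g_u+h_u$ being the value entering $u$. The weight of the flow is

$$\gamma_{u^*}(g^*)\lambda_{u^*}(g^*)\prod_{u\in F\setminus\{u^*\}}\frac{\gamma_u(g_u)\lambda_u(h_u)}{\lambda_u(g_u+h_u)}.$$

We treat the branching vertices in order of increasing height. When we reach $u$, both $\gamma$ and $\lambda$ are known on $A$. The first test set shows that $\gamma_u\lambda_u$ is known, which suffices at the root. The second shows that $\gamma_{u^+}\lambda_{u^+}$ is known. The third then shows that $\gamma_u(g)\lambda_u(h)/\lambda_u(g+h)$ is known for all distinct $g,h\in G^*$. For fixed $g$, the product over the two choices of $h$ is $\gamma_u(g)^2$. So $\gamma_u$ and $\lambda_u$ are known. ∎

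## 5 Distinguishability of networks with many reticulations

### 5.1 Recurrent gene flow

*Proof of Theorem 2.* Choose $C$ so that $C\log^3m\ge4J+2$ for all $m\ge2$. A transfer among at most three lineages would force a cycle among the first three events, contrary to (b). By Theorem 4, it suffices to show that $N_T-y_T$ is nondefective for every transfer $T$.

Discard the events after $T$. Conditions (a) and (b) persist, with the original value of $m$. Put $y=y_T$, and let $M$ be $N_T$ with the leaf $y$ deleted and $v_T$ left unsuppressed. Its branching vertices are $v_1,\dots,v_{T-1}$. Number the rounds $1,\dots,R$. Choose a height function that places the vertices created in round $j$ in the interval $(R-j,\,R-j+1)$.

If $y_t\ne y$, let the link of $v_t$ be its edge towards the recipient. If $y_t=y$, let it be the edge that continues lineage $y$. A track path on a lineage other than $y$ then stays on that lineage. A track path on lineage $y$ leaves it at the first donation it meets. We verify the three properties in Lemma 6.

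*Property 1.* The track path of a branching vertex from round $j$ follows a lineage other than $y$ that is present by round $j$. By (a), it contains a branching vertex from each round strictly between $j$ and $R$. If the vertex has height greater than $D+2$, then $j+D<R$. Rounds $j+1,\dots,j+D$ supply the required vertices.

*Property 2.* For $t>1$, let $v_t^+$ be the branching vertex of the last earlier event in which $y_t$ was the donor or was created. Only reticulations lie between $v_t^+$ and $v_t$ on lineage $y_t$. By (a), that event is in the same round as $t$ or in the preceding one.

*Property 3.* If event $t$ does not involve $y$, the link of $v_t$ joins the labels $y_t$ and $x_t$. If it does, let $t'>t$ be the next event with donor $y$. This event exists because $y_T=y$, and by (a) it lies in the same round as $t$ or in the next. The link of $v_t$ then joins $x_{t'}$ to the participant of event $t$ other than $y$. In other words, it joins the ends of the two-edge walk through $y$ formed by the contacts $t$ and $t'$.

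An interval of length $4J$ meets at most $4J+1$ rounds. Suppose that at most three links from these rounds form a cycle, counting loops and parallel pairs as cycles. If none of their events involves $y$, we contradict (b) directly.

Otherwise, take the sum modulo two of their contacts $t$, together with the contact $t'$ for each such $t$ that involves $y$. This sum has even degree at every vertex. It is non-empty, because the earliest of these $t$ that involves $y$ occurs exactly once. So it contains a cycle. At most two edges of the sum avoid $y$, and a cycle has at most two edges at $y$. We obtain a cycle of length at most four within $4J+2$ consecutive rounds, contrary to (b).

Lemma 6 now shows that $M$ is nondefective. ∎

**Example 1.** Take any rooted binary tree on $n$ leaves, and let its speciations form the first round. At each speciation, let the donor continue into a smallest daughter clade. Each lineage then has at most $1+\log n$ contacts in this round. In every later round, let each lineage donate once and receive at most twice.

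In any $L$ consecutive rounds, the contact graph has maximum degree at most $\Delta=3L+1+\log n$. To avoid cycles of length at most four in these rounds, a donor need only avoid the lineages within distance three of it in the current and the preceding $L-1$ rounds. There are at most $\Delta^3+1$ of these. At most $n/2$ further lineages have already received twice in the current round. So if $L\le n^{1/3}/6$ and $n$ is large, at least $n/4$ recipients are available at every step. Every sequence of such choices satisfies (a) and (b), as long as $m\le2^{cn^{1/9}}$.

### 5.2 The maximum number of reticulations

With a single donor, a simpler choice of lengths allows a window of logarithmic size.

*Proof of Theorem 3.* (i) In this proof put $k=\lceil100\log m\rceil$, $D=4k$ and $J=D+2$. For $C$ large enough, any $4J+1$ consecutive events have distinct recipients. Let $T$ be a transfer. Then $T>4J+1$, and $N_T$ has at least four leaves.

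Let $M$ be $N_T$ with the leaf of the donor deleted. It consists of a *spine* $v_1,\dots,v_T$ and, for each $t$, a *leg* from $v_t$ to $x_t$. Legs with the same recipient merge. Let $a_t$ be the product of the weights on leg $t$, and let $s_t$ be the weight of $v_tv_{t+1}$. There are $T-1$ branching vertices. By Theorem 4 and Lemma 5, it suffices to choose lengths for which the following $2T-3$ independent elements of $W$ are known:

$$a_2,\dots,a_{T-1},\qquad s_2,\dots,s_{T-2},\qquad a_1s_1,\qquad s_{T-1}a_T. \tag{5}$$

Mark each index independently with probability $1/2$. Give each spine edge length $1$. Give the first edge of leg $t$ length $K$ if $t$ is marked and $K+J$ otherwise, with $K$ very large. Give the remaining edges positive lengths with sum less than $1$.

For a set $F$ of at least two indices with distinct recipients, let $\tau(F)$ consist of their legs and the part of the spine between them. Its length is

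$$|F|K+(\max F-\min F)+J\cdot\#\{\text{unmarked indices in }F\}$$

plus a number in $[0,1)$. A shortest tree containing these recipients uses exactly one first edge of a leg for each of them. It is therefore $\tau(F')$ for a set $F'$ of the same size and with the same recipients.

For $1\le t<T$, form an interval $I_t$ from $t$, $t+1$ and $D$ adjacent indices. Take these after $t+1$ if $t\le T/2$, and before $t$ otherwise. Except with probability at most $e^{-k/4}$, at least $k$ of these $D$ indices are marked. Let $A$ consist of the first $k$. The test sets are $A\cup\{t\}$, $A\cup\{t+1\}$ and $A\cup\{t,t+1\}$.

For a test set $F$, the length of $\tau(F)$ is less than $|F|K+3J$. So a competing set $F'$ has at most two unmarked members and lies in $[z,z+3J]$, where $z=\min F'$.

If this interval meets $I_t$, then $F\cup F'$ lies among $4J+1$ consecutive events, and hence $F'=F$. Otherwise, condition on the marks in $I_t$. The set $F'$ is determined by $z$ and the recipients of $F$. It has at most two unmarked members with probability at most $(k+2)^22^{-k}$. The total failure probability is at most $me^{-k/4}+3m^2(k+2)^22^{-k}<1$. So for some marking, every flow whose support is a test tree is exposed.

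Let $i$ be the member of $\{t,t+1\}$ nearer to $A$, let $j$ be the other, and put $\beta=s_ta_j$. For each $h\in G^*$, fix nonzero flow values on the part of the test trees on the side of $v_i$ that contains $A$, with value $h$ on its spine edge at $v_i$. Let $\Phi(h)$ be their weight. The three test sets give the exposed monomials

$$\Phi(h)\,a_i(h),\qquad\Phi(h)\,\beta(h),\qquad\Phi(h)\,a_i(g)\,\beta(g+h)\quad(g\ne0,h).$$

Divide the third by the second, and multiply over the two choices of $h$. This gives $a_i(g)^2$, so $a_i$ is known. The first two monomials then show that $\beta$ is known. As $t$ varies, $i$ takes every value from $2$ to $T-1$, and all elements of (5) are known.

(ii) If event $t$ is a transfer, giving the new edge weight zero shows that $\mathcal V_{N_{t-1}}\subseteq\mathcal V_{N_t}$. If it is a speciation, $\mathcal V_{N_t}$ projects onto a dense subset of $\mathcal V_{N_{t-1}}$. So the dimensions never decrease along a history. They are less than $4^{n-1}$, since only $4^{n-1}$ patterns sum to zero and $q_0=1$.

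If there are at least $4^{n-1}$ transfers, one of them leaves the dimension unchanged. By irreducibility, it leaves the variety unchanged. By Observation 1, omitting it from the history does not change the final variety. The resulting network has fewer reticulations, so it is not equivalent to the original one.

For the last statement, let one lineage donate to the other $n-1$ in cyclic order. Part (i) applies whenever $m\le2^{(n-1)/C}$, and the network has $m-n+1$ reticulations. ∎

## 6 Discussion

Under the JC, K2P and K3P constraints, identifiability extends far beyond networks with fewer reticulations than leaves. For the histories of Theorem 2, later gene flow does not erase earlier transfers, even when their number is superpolynomial in the number of taxa.

Such results cannot be obtained from the marginal distributions on four leaves, or on any bounded number of leaves. Those marginals have only polynomially many coordinates, and the argument of Theorem 3(ii) applies to them as well. Our proofs use cumulants of order $O(\log m)$.

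Theorem 4 may be useful for other classes. Its hypothesis can be certified by one Jacobian rank computation for each transfer. It requires neither invariants nor a list of competing networks.

The window in Theorem 3(i) has the right order. A donor that cycles through $L$ recipients for $4^L$ transfers gives a network that is not parsimoniously identifiable, by Theorem 3(ii). In the same way, continuing Example 1 for $4^{n-1}$ transfers shows that the exponent $3$ in Theorem 2 cannot be replaced by any number below $1/3$. We do not know the best exponent, the exact exponential rate in Theorem 3, or whether condition (a) can be removed.

Our results concern generic parameters and exact distributions, and they give no bound on the sequence length needed for inference. They also assume that every lineage involved in a transfer survives to be sampled. Allowing extinct or unsampled lineages leads outside the orchard class. Lemmas 5 and 6 apply to such networks unchanged, so the main missing ingredient is a version of Theorem 4 for networks that have no last event to undo.
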